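# A ONE-INEQUALITY PROOF OF THE ORACLE PROPERTY OF THE ADAPTIVE LASSO IN REGULAR MIXTURES OF CENSORED ACCELERATED FAILURE TIME MODELS

Claude

*Autonomous unpublished manuscript*

Survival data in genomic studies are often censored and drawn from several hidden subpopulations. For finite mixtures of accelerated failure time models, Shokoohi, Khalili, Asgharian and Lin showed that the adaptive LASSO criterion has a $\sqrt n$-consistent local maximizer with the oracle property. Such theorems are usually proved in three stages: the rate, then sparsity, then normality. We give a proof in one stage. A small move from a local maximizer toward one explicit sparse point yields an inequality that contains all three conclusions. As in the original theorem, the dimension is fixed, the mixture order is known, the likelihood is regular with nonsingular information, and the weights come from a $\sqrt n$-consistent estimator. The conditions on the tuning parameters are unchanged. The argument applies to every consistent local maximizer, with no rate assumed in advance.

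*Key words and phrases.* Adaptive LASSO, finite mixture of AFT models, local maximizer, oracle property, right censoring.

## 1. Introduction.

A covariate that affects survival in one group of patients may be irrelevant in another, and the groups themselves may be unobserved. Motivated by methylation data in ovarian cancer, Shokoohi et al. (2019a) treated this problem with a penalized finite mixture of accelerated failure time (AFT) models under right censoring. Their main result, Theorem 1, gives the oracle property of the adaptive LASSO in a regular mixture of fixed dimension and known order. Here we give a simpler proof of it.

Large sample theory for penalized estimators grew quickly after the LASSO of Tibshirani (1996). Fan and Li (2001) introduced what became the standard argument. An expansion of the log-likelihood on a sphere of radius $Mn^{-1/2}$ gives the rate. The rate then determines the signs of certain partial derivatives, which gives sparsity. Finally, sparsity reduces the likelihood equations to those of the true submodel, which gives normality. Zou (2006) introduced the adaptive LASSO and treated convex losses by epi-convergence, with a separate argument for sparsity. Rate, sparsity and limit law are also proved separately by Suzuki and Yoshida (2018) for a quadratic surrogate, and by Kinoshita and Yoshida (2019) for quasi-likelihoods.

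For mixtures of regressions, see Khalili and Chen (2007) and Städler, Bühlmann and van de Geer (2010). Theorem 2 of the latter, on the adaptive LASSO in uncensored Gaussian mixtures, is the closest predecessor of the result considered here. Recent work on AFT models likewise obtains the rate first and the oracle property afterwards [Lee et al. (2026)].

We replace the three stages by one comparison. We write the score at a local maximizer exactly as an affine expression, freeze its coefficients, and solve the resulting linear equations in the true submodel. Under the assumptions of the oracle property, a small move toward this solution increases the criterion, with probability tending to one, unless the maximizer is already there. The two points therefore coincide, and the solution is visibly sparse and asymptotically normal.

The ingredients have precedents. Hjort and Pollard (1993) compare an estimator with the optimizer of a quadratic approximation. Loh and Wainwright (2015) control arbitrary local optima by a first-order inequality. Solving on the true support and bounding the remaining score is the primal-dual witness idea of Wainwright (2009), used with an averaged Hessian by Loh and Wainwright (2017). Our contribution is to build the comparison point from the frozen coefficients of the maximizer under study. This makes the cancellation exact, so that neither a preliminary rate nor an auxiliary restricted estimator is needed.

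The original regularity conditions R.1–R.6 and the original proof appear in a supplement [Shokoohi et al. (2019b)] that we were unable to consult. We therefore state our two conditions in full. We show that they follow from the classical third-derivative conditions used in this literature, but we have not checked them against the wording of R.1–R.6.

Sections 2.1 and 2.2 recall the model and the estimator. Section 2.3 contains the theorem and its complete proof, and Section 3 offers some remarks. The appended Supplementary Material discusses the conditions and the wording of the theorem.

## 2. Model and method.

### 2.1. *The mixture of AFT models.*

Let $Y$ be a log failure time, $\mathbf Z\in\mathbb R^d$ a covariate vector, and $C$ a noninformative log censoring time independent of $(Y,\mathbf Z)$. We observe independent copies $V_1,\ldots,V_n$ of $V=(T,\delta,\mathbf Z)$, where $T=\min\{Y,C\}$ and $\delta$ indicates an observed failure. Up to a term free of the parameters, the log-density of one observation is

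$$
m(V;\boldsymbol\Psi)=\log\sum_{k=1}^K\pi_k\,[f_Y(T;\theta_k(\mathbf Z),\sigma_k)]^{\delta}\,[S_Y(T;\theta_k(\mathbf Z),\sigma_k)]^{1-\delta}.
\tag{2.1}
$$

Here $f_Y$ and $S_Y$ are the component density and survival function, and $\theta_k(\mathbf z)=h(\beta_{0k}+\mathbf z^\top\boldsymbol\beta_k)$ for a known link $h$. The mixing probabilities $\pi_k$ are positive and sum to one. The vector $\boldsymbol\Psi\in\boldsymbol\Theta$ collects the $\beta_{0k}$, $\boldsymbol\beta_k$, $\sigma_k$ and $\pi_1,\ldots,\pi_{K-1}$. Thus every $\pi_k$, including $\pi_K$, is affine in $\boldsymbol\Psi$. Both $K$ and $d$ are fixed.

### 2.2. *The penalized likelihood.*

Put $\ell_n(\boldsymbol\Psi)=\sum_{i=1}^n m(V_i;\boldsymbol\Psi)$. The adaptive LASSO criterion is

$$
\tilde\ell_n(\boldsymbol\Psi)=\ell_n(\boldsymbol\Psi)-n\sum_{k=1}^K\pi_k^\alpha\sum_{j=1}^d\lambda_{n,k}\tilde w_{kj}|\beta_{kj}|,
\qquad \tilde w_{kj}=|\tilde\beta_{kj}|^{-\gamma},
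\tag{2.2}
$$

where $\alpha\in[0,1]$, $\gamma>0$, $\lambda_{n,k}\ge0$, and $\tilde\beta_{kj}$ is any $\sqrt n$-consistent estimator of the true coefficient.

We allow $\tilde w_{kj}=\infty$, with the convention $0\cdot\infty=0$. Local maximizers are understood to have a finite value of $\tilde\ell_n$.

### 2.3. *Large sample properties.*

Let the true value $\boldsymbol\Psi^0$ be interior to $\boldsymbol\Theta$. Call $\beta_{kj}$ *active* if $\beta^0_{kj}\neq0$ and *null* otherwise. Write $\boldsymbol\Psi=(\boldsymbol\Psi_1,\boldsymbol\Psi_2)$, where $\boldsymbol\Psi_2$ contains the null coefficients and $\boldsymbol\Psi_1$ all other parameters. Other vectors and matrices are partitioned in the same way. We use Euclidean and operator norms, and abbreviate "with probability tending to one" to "w.p. $\to1$".

We assume the following.

**A.1.** On some open ball $B\subset\boldsymbol\Theta$ centred at $\boldsymbol\Psi^0$, the function $m(V;\cdot)$ is almost surely twice continuously differentiable, and $E\sup_{\boldsymbol\Psi\in B}\|\nabla^2m(V;\boldsymbol\Psi)\|<\infty$.

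**A.2.** At $\boldsymbol\Psi^0$ we have $E\nabla m=\mathbf 0$ and $E(\nabla m\nabla m^\top)=-E\nabla^2m=\Im$, where $\Im$ is finite and positive definite.

The score of the submodel $\boldsymbol\Psi_2=\mathbf 0$ is the first block of the full score. Its Fisher information $\Im_1(\boldsymbol\Psi_1^0)$ is therefore the block $\Im_{11}$.

**THEOREM 1** [Shokoohi et al. (2019a)]. *Let $V_1,\ldots,V_n$ be a random sample from model (2.1) satisfying A.1 and A.2. Let $\tilde\ell_n$ be as in (2.2), and suppose that $\sqrt n\lambda_{n,k}\to0$ for every $k$.*

(a) *There is a sequence $\widehat{\boldsymbol\Psi}_n$ that is a local maximizer of $\tilde\ell_n$ w.p. $\to1$ and satisfies*
$$\|\widehat{\boldsymbol\Psi}_n-\boldsymbol\Psi^0\|=O_p(n^{-1/2}).$$

(b) *Suppose also that $n^{(\gamma+1)/2}\lambda_{n,k}\to\infty$ for every $k$. Let $\widehat{\boldsymbol\Psi}_n$ be any consistent sequence, in particular any $\sqrt n$-consistent one, that is a local maximizer of $\tilde\ell_n$ w.p. $\to1$. Then it has the following properties.*

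(i) *Sparsity:* $P(\widehat{\boldsymbol\Psi}_{n2}=\mathbf 0)\to1$.

(ii) *Asymptotic normality:* $\sqrt n(\widehat{\boldsymbol\Psi}_{n1}-\boldsymbol\Psi_1^0)\to_d N(\mathbf 0,\Im_1^{-1}(\boldsymbol\Psi_1^0))$.

**PROOF.** Let $B_n$ be the closed ball about $\boldsymbol\Psi^0$ of nonrandom radius $r_n$, where $r_n\to0$ and $\sqrt n\,r_n\to\infty$. Throughout, $n$ is large. Let $\widehat{\boldsymbol\Psi}_n$ be any random point of $B_n$ that, w.p. $\to1$, is a local maximizer of $\tilde\ell_n$ restricted to $B_n$. It may lie on the boundary. Put $\mathbf u=\sqrt n(\widehat{\boldsymbol\Psi}_n-\boldsymbol\Psi^0)$.

*The score.* Set $a_{kj}=\sqrt n\lambda_{n,k}\tilde w_{kj}$. Let $Q_1$ and $Q_2$ be the sums of $a_{kj}\pi_k^\alpha|\beta_{kj}|$ over the active and the null coefficients, respectively. Then $n^{-1/2}\tilde\ell_n=L-Q_2$, where $L=n^{-1/2}\ell_n-Q_1$.

For an active coefficient, $a_{kj}\to_p0$, and $\pi_k^\alpha|\beta_{kj}|$ is smooth near $\boldsymbol\Psi^0$. Hence $\nabla Q_1(\widehat{\boldsymbol\Psi}_n)=o_p(1)$. The fundamental theorem of calculus gives the exact identity $\nabla L(\widehat{\boldsymbol\Psi}_n)=\mathbf g-H\mathbf u$, where

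$$
\begin{aligned}
\mathbf g&=n^{-1/2}\nabla\ell_n(\boldsymbol\Psi^0)-\nabla Q_1(\widehat{\boldsymbol\Psi}_n)\ \to_d\ N(\mathbf 0,\Im),\\
H&=-\frac1n\int_0^1\nabla^2\ell_n(\boldsymbol\Psi^0+s\mathbf u/\sqrt n)\,ds\ \to_p\ \Im .
\end{aligned}
\tag{2.3}
$$

The first limit is the central limit theorem. The second follows from the law of large numbers at $\boldsymbol\Psi^0$, since dominated convergence gives

$$
E\big\|H+n^{-1}\nabla^2\ell_n(\boldsymbol\Psi^0)\big\|\le E\sup_{\boldsymbol\Psi\in B_n}\big\|\nabla^2m(V;\boldsymbol\Psi)-\nabla^2m(V;\boldsymbol\Psi^0)\big\|\to0.
$$

*The inequality.* The matrix $H$ is positive definite w.p. $\to1$. Define

$$
\mathbf u^*=(H_{11}^{-1}\mathbf g_1,\mathbf 0),\qquad
\boldsymbol\Psi^*=\boldsymbol\Psi^0+\mathbf u^*/\sqrt n,\qquad
\boldsymbol\Delta=\mathbf u-\mathbf u^*.
$$

By construction $\mathbf g-H\mathbf u^*=(\mathbf 0,\boldsymbol\xi)$, with $\boldsymbol\xi=\mathbf g_2-H_{21}H_{11}^{-1}\mathbf g_1$. Therefore

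$$
\nabla L(\widehat{\boldsymbol\Psi}_n)=(\mathbf 0,\boldsymbol\xi)-H\boldsymbol\Delta.
\tag{2.4}
$$

By (2.3), $\mathbf u^*$ and $\boldsymbol\xi$ are $O_p(1)$. So, w.p. $\to1$, the ball $B_n$ contains $\boldsymbol\Psi^*$ and hence the segment

$$
\boldsymbol\Psi(s)=(1-s)\widehat{\boldsymbol\Psi}_n+s\boldsymbol\Psi^*=\widehat{\boldsymbol\Psi}_n-s\boldsymbol\Delta/\sqrt n,\qquad 0\le s\le1.
$$

Along this segment each null coefficient is multiplied by $1-s$. Each $\pi_k^\alpha$ is multiplied by at most $1+s/2$, because $\alpha\in[0,1]$ and $\pi_k^*\le\frac32\hat\pi_k$ once $B_n$ is small. Since $(1-s)(1+s/2)\le1-s/2$, we obtain

$$
Q_2(\boldsymbol\Psi(s))\le(1-s/2)\,Q_2(\widehat{\boldsymbol\Psi}_n).
$$

Local maximality of $L-Q_2$ now gives, for all small $s>0$,

$$
\tfrac s2\,Q_2(\widehat{\boldsymbol\Psi}_n)\le L(\widehat{\boldsymbol\Psi}_n)-L(\boldsymbol\Psi(s)).
$$

Multiply by $\sqrt n/s$ and let $s\downarrow0$. By (2.4), the right side tends to $\boldsymbol\xi^\top\boldsymbol\Delta_2-\boldsymbol\Delta^\top H\boldsymbol\Delta$. Since $\boldsymbol\Delta_2=\sqrt n\,\widehat{\boldsymbol\Psi}_{n2}$, the left side is at least $b_n\|\boldsymbol\Delta_2\|$, where $b_n$ is the minimum of $\frac12a_{kj}\hat\pi_k^\alpha$ over the null coefficients ($b_n=\infty$ if there are none). Thus, w.p. $\to1$,

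$$
\boxed{\ \boldsymbol\Delta^\top H\boldsymbol\Delta+b_n\|\boldsymbol\Delta_2\|\ \le\ \|\boldsymbol\xi\|\,\|\boldsymbol\Delta_2\|.\ }
\tag{2.5}
$$

*Part* (a). Take $r_n=n^{-1/4}$, and let $\widehat{\boldsymbol\Psi}_n$ maximize $\tilde\ell_n$ over the compact set $B_n$.¹ Since $b_n\ge0$, (2.5) gives $\boldsymbol\Delta^\top H\boldsymbol\Delta\le\|\boldsymbol\xi\|\|\boldsymbol\Delta\|$. As $H\to_p\Im$, which is positive definite, $\boldsymbol\Delta=O_p(1)$. Hence $\mathbf u=\mathbf u^*+\boldsymbol\Delta=O_p(1)$. In particular, w.p. $\to1$, $\widehat{\boldsymbol\Psi}_n$ is interior to $B_n$ and so is a local maximizer on $\boldsymbol\Theta$.

*Part* (b). By consistency, we can let $r_n\to0$ so slowly that the given sequence lies in $B_n$ w.p. $\to1$. For a $\sqrt n$-consistent sequence, $r_n=n^{-1/4}$ will do. Redefine the sequence as $\boldsymbol\Psi^0$ when it falls outside $B_n$, which affects neither conclusion. For a null coefficient,

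$$
a_{kj}=\frac{n^{(\gamma+1)/2}\lambda_{n,k}}{|\sqrt n\,\tilde\beta_{kj}|^{\gamma}}\to_p\infty.
$$

Hence $b_n\ge\|\boldsymbol\xi\|$ w.p. $\to1$, and (2.5) forces $\boldsymbol\Delta=\mathbf 0$. That is,

$$
\sqrt n(\widehat{\boldsymbol\Psi}_n-\boldsymbol\Psi^0)=(H_{11}^{-1}\mathbf g_1,\ \mathbf 0)\qquad\text{w.p.}\to1.
\tag{2.6}
$$

The second block is (i). By (2.3) and Slutsky's theorem, the first block converges in distribution to $N(\mathbf 0,\Im_{11}^{-1})$, which is (ii). □

¹ The maximizer can be chosen measurably. If an active weight is infinite, an event of vanishing probability, take $\boldsymbol\Psi^0$ instead. Otherwise, split into the finitely many events that specify which $a_{kj}$ are infinite. On each, $\tilde\ell_n$ is finite and continuous on a fixed compact subset of $B_n$ containing $\boldsymbol\Psi^0$, and equals $-\infty$ on the rest of $B_n$. A real function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable maximizer [Jennrich (1969), Lemma 2].

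Although $\mathbf g$, $H$ and $\boldsymbol\Psi^*$ depend on $\widehat{\boldsymbol\Psi}_n$, the argument is not circular. The limits in (2.3) use only the fact that $\widehat{\boldsymbol\Psi}_n\in B_n$, and the move along the segment is made for each sample separately.

The weights enter only through two limits: $a_{kj}\to_p0$ for active coefficients and, in part (b), $a_{kj}\to_p\infty$ for null ones. A consistent initial estimator therefore suffices for (a). If its error is $O_p(\rho_n^{-1})$ with $\rho_n\to\infty$, then (b) holds with the second tuning condition replaced by $\sqrt n\rho_n^\gamma\lambda_{n,k}\to\infty$. Zou (2006) made the corresponding observation for linear regression.

## 3. Closing remarks and conclusions.

The standard argument uses optimality three times: on a sphere, along each null coordinate, and within the true submodel. Each stage needs its own estimate and relies on the one before. The proof above expands only the score and uses optimality in a single direction. It needs no expansion of the log-likelihood, no choice of a large constant, no analysis of signs, and no convergence theorem for maximizers. The penalty $Q_2$, which is nonsmooth and in general nonconvex, is never differentiated. Sparsity and normality are the two blocks of the identity (2.6).

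Like the original theorem, the result is local. It does not assert that a global maximizer, or the output of an EM algorithm, is consistent. It also excludes growing dimension and overspecified mixtures; for the latter, see Khalili et al. (2026).

## SUPPLEMENTARY MATERIAL

**S1. Regularity conditions.** Conditions (A)–(C) of Fan and Li (2001), also assumed by Städler, Bühlmann and van de Geer (2010), include A.2. They further bound all third partial derivatives of $m(V;\cdot)$ near $\boldsymbol\Psi^0$ by a function $M(V)$ with finite mean. On a small ball $B$, the Hessian is then Lipschitz with constant a fixed multiple of $M(V)$. Hence it is continuous, and for some constant $c$,

$$
\sup_{\boldsymbol\Psi\in B}\|\nabla^2m(V;\boldsymbol\Psi)\|\le\|\nabla^2m(V;\boldsymbol\Psi^0)\|+cM(V).
$$

The right side has finite mean, so A.1 holds.

Another common formulation replaces the two identities in A.2 by integrable local bounds on the first two derivatives of the joint density $f$ of $V$, whose support does not depend on $\boldsymbol\Psi$. Differentiating $\int f=1$ under the integral sign then gives $\int\nabla f=\mathbf 0$ and $\int\nabla^2f=0$. The identities follow from $\nabla m=\nabla f/f$ and $\nabla^2m=\nabla^2f/f-\nabla m\nabla m^\top$.

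Positive definiteness of the information matrix is condition R.5, as described in Section 2.2 of Shokoohi et al. (2019a).

**S2. Wording of Theorem 1.** Our statement makes two necessary conventions explicit.

First, existence in (a) is asserted w.p. $\to1$. In a Log-Normal mixture with unrestricted intercepts, a sample in which every observation is censored makes $\tilde\ell_n$ strictly increasing in each intercept. For such a sample there is no local maximizer.

Second, the original part (b) speaks of any $\sqrt n$-consistent estimator $\widehat{\boldsymbol\Psi}_n$, where that symbol denotes a maximizer of the penalized likelihood. It cannot refer to arbitrary estimators, since adding $n^{-1}$ to a null coordinate of a sparse estimator preserves the rate and destroys sparsity.
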